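# Sharp Posterior Error Bounds for Data-Driven Reduced-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model trained on posterior samples is known to meet an error threshold $\epsilon$ only outside an exceptional set of posterior measure $\mu$. Cui, Marzouk and Willcox stated the bound $K_1\epsilon+K_2\mu$ for the Hellinger error of the resulting posterior. This paper determines how the error depends on $\mu$. For Lipschitz models of $N_p$ uniformly distributed parameters, the optimal remainder is $\mu^{1/2+1/N_p}$, so the linear bound fails when $N_p\ge3$. For holomorphic models, which include all Galerkin projections of standard parametric elliptic problems, the remainder is smaller than every power of $\mu$. This holds for any log-concave prior on a cube of finite or infinite dimension. For the uniform prior, the optimal exponent of $\mu$ has order $\mu^{-1/(2N_p)}$ in fixed dimension. It has order $\log\log(1/\mu)$, uniformly in the dimension, when the parameter expansion converges algebraically. For identifiable problems with small noise, we prove a bound with noise-independent constants that requires only $\mu\le1/2$.

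**Keywords:** model reduction; inverse problem; Hellinger distance; Remez inequality; hypercontractivity

## 1. Introduction and motivation

Sampling the posterior of an inverse problem can take many thousands of forward solves, so the forward model is often replaced by a reduced-order model. Cui, Marzouk and Willcox [1] build this model from posterior samples and stop enriching it once violations of an error threshold $\epsilon$ become rare. The error is then controlled outside a set of some small posterior measure $\mu$. Their main theorem [1, Theorem 7], which builds on [2], reads

$$d_{\rm Hell}(\pi,\pi_m)\le K_1\epsilon+K_2\mu. \tag{1}$$

Yan and Zhou [3] state a Kullback–Leibler analogue. Inequality (1) has content only if the constants are independent of $\epsilon$ and of the reduced-order model, and we read it in that way. The proof in [1] establishes $d_{\rm Hell}^2\le K(\epsilon^2+\mu)$. Its last step absorbs $\mu$ into $(K_1\epsilon+K_2\mu)^2$, which cannot be done with uniform constants. The remainder actually obtained is therefore $\sqrt\mu$.

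Later stability results do not improve this exponent. The bounds of [4, 5, 6] use prior-weighted norms of the misfit error, with constants containing negative powers of the evidence $Z$. Helin, Stuart, Teckentrup and Zygalakis [7] obtained bounds in the posterior-weighted $L^2$ norm; see [8] for a recent development, and [9] for likelihood-informed reduced-order models. Given only $\epsilon$, $\mu$ and a uniform bound on the models, an $L^2$ estimate again yields $\epsilon+\sqrt\mu$.

These arguments allow the error to be as large as possible throughout the exceptional set. A Galerkin error cannot behave in this way on a bounded parameter domain, because it is holomorphic with bounds independent of the reduced basis. We use this observation to obtain two results.

1. We prove
$$d_{\rm Hell}(\pi,\pi_m)\le 6\sqrt{N_d\,(1+\log(1/Z))}\;\epsilon+K_2\,\mu^{s},$$
where $N_d$ is the number of observations and $s$ is given in Table I. The last three rows improve on (1) by more than any power of $\mu$.

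2. For identifiable finite-dimensional problems with noise level $\sigma$, we prove $d_{\rm Hell}\le K_n(\epsilon+\sigma^n)$ for every $n$, with $K_n$ independent of $\sigma$. This requires $\mu\le1/2$ and a condition that excludes spurious modes.

**Table I.** The exponents of Theorem 8. Optimality is shown in Theorem 10.

| Models | Prior | Exponent $s$ | Optimality |
|---|---|---|---|
| bounded | any | $1/2$ | exact |
| Lipschitz | uniform, $N_p<\infty$ | $1/2+1/N_p$ | exact |
| holomorphic | log-concave on a cube, $N_p\le\infty$ | any fixed number | – |
| holomorphic, algebraic decay | uniform, $N_p\le\infty$ | $\gamma\log\log(3/\mu)$ | up to the value of $\gamma$ |
| holomorphic | uniform, $N_p<\infty$ | $c\,\mu^{-1/(2N_p)}$ | up to the value of $c$ |

The closest work in method is that of Cohen, Dahmen, DeVore and Nichols [10]. They combine polynomial approximation with an inverse inequality, and we borrow this idea. They certify a uniform state error from random training sets of size polynomial in $1/\epsilon$, provided the approximation rate is high enough. Remez inequalities with a remainder appear in [11], and dimension-free distributional inequalities for functions analytic in a ball appear in [12]. The main new step here is to give different degrees to the leading and the remaining parameters, and to treat the latter by hypercontractivity. The remainder then decays faster than every power of $\mu$, however slowly the parameter expansion converges.

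Section 2 fixes the setting. Section 3 proves the main bound, and Section 4 shows that its exponents are sharp. Section 5 treats small noise. Section 6 applies the results to the stopping rule of [1], and Section 7 concludes.

## 2. Posterior approximation by reduced-order models

We first recall the quantities introduced in [1]. We then state our regularity assumptions and verify them for Galerkin models.

### 2.1. Posterior formulation

Let $\pi_0$ be a prior probability measure on $\mathbb X$, and let $F,F_m:\mathbb X\to\mathbb R^{N_d}$ be the full and reduced forward models. For data $\mathbf d$ and noise covariance $\Sigma_e$, put

$$r=\Sigma_e^{-1/2}(F-\mathbf d),\qquad r_m=\Sigma_e^{-1/2}(F_m-\mathbf d),\qquad t=r-r_m .$$

With $|\cdot|$ the Euclidean norm, the misfits are $\Phi=|r|^2/2$ and $\Phi_m=|r_m|^2/2$. The posteriors are $\pi=Z^{-1}e^{-\Phi}\pi_0$ and $\pi_m=Z_m^{-1}e^{-\Phi_m}\pi_0$. Their Hellinger distance is given by $d_{\rm Hell}^2=1-\int\sqrt{d\pi\,d\pi_m}$. We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

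**Definition 1.** The $\epsilon$-feasible set is $\Omega=\{x:|t(x)|_\infty\le\epsilon\}$. Its complement is $\Omega_\perp$, and $\mu=\pi(\Omega_\perp)$.

**Assumption 2.** $|r|\le M$ and $|r_m|\le M$ on $\mathbb X$.

Under this assumption we set $W=e^{M^2/2}$, so that

$$W^{-1}\le d\pi/d\pi_0\le W. \tag{2}$$

### 2.2. Regularity of Galerkin models

Let $\mathbb X=[-1,1]^{N_p}$ with $N_p\le\infty$. Let $\psi_j$ be elements of a complex Banach space $\mathcal B$ such that $a(x)=\sum_jx_j\psi_j$ converges uniformly on $\mathbb X$. Define

$$\tau_k=\sup_{x\in\mathbb X}\Big\|\sum_{j>k}x_j\psi_j\Big\|,\qquad \mathcal K=a(\mathbb X),\qquad \mathcal K_\delta=\{b\in\mathcal B:\operatorname{dist}(b,\mathcal K)<\delta\}.$$

**Assumption 3.** $r=G\circ a$ and $r_m=G_m\circ a$, where $G,G_m:\mathcal K_\delta\to\mathbb C^{N_d}$ are holomorphic and bounded in norm by $M$.

Holomorphy of the full model is standard [13]. The usual argument also covers every reduced basis, with the same constants.

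**Proposition 4.** *Let $F=Cu$, where $Au+q=0$ in a Hilbert space and $A,q,C$ depend on $b=a(x)$. Suppose that their complexifications extend holomorphically to $\mathcal K_{\delta_0}$ with norms at most $M_0$, and that $\operatorname{Re}\langle A(b)v,v\rangle\ge\alpha\|v\|^2$ for $b\in\mathcal K$, where $\alpha>0$. Let $F_m$ be the Galerkin model on any closed subspace $V$. Then Assumption 3 holds with*

$$\delta=\frac{\alpha\delta_0}{4M_0},\qquad M=\|\Sigma_e^{-1/2}\|\Big(\frac{2M_0^2}{\alpha}+|\mathbf d|\Big).$$

*Proof.* For $b'\in\mathcal K$ and $\|b-b'\|<\delta$, the Schwarz lemma gives $\|A(b)-A(b')\|\le2M_0\delta/\delta_0=\alpha/2$. Thus $A(b)$ and its compression to $V$ are coercive with constant $\alpha/2$. Their inverses are holomorphic in $b$ and have norm at most $2/\alpha$. ∎

This applies, with $\mathcal B=L^\infty$, to Darcy flow with permeability $\exp(a(x))$ or with a uniformly positive permeability $k_0+a(x)$.

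## 3. Error of the approximate posterior

We reduce the Hellinger distance to the mean square of a single function. We then show that this function cannot concentrate on $\Omega_\perp$.

### 3.1. Reduction to a mean-square estimate

Define

$$g=e^{(\Phi-\Phi_m)/2}-1,\qquad K_1=6\sqrt{N_d\,(1+\log(1/Z))}.$$

**Proposition 5.** *We have $d_{\rm Hell}\le\|g\|_\pi$. If $K_1\epsilon\le1$, then $\|g1_\Omega\|_\pi\le K_1\epsilon/2$.*

*Proof.* Put $f=1+g$ and $\rho=\langle1,f\rangle_\pi/\|f\|_\pi\in(0,1]$. Since $d\pi_m/d\pi=f^2/\|f\|_\pi^2$,

$$d_{\rm Hell}^2=1-\rho\le1-\rho^2=\min_{c\in\mathbb R}\|1-cf\|_\pi^2\le\|g\|_\pi^2 .$$

Now let $\Lambda=\sqrt{1+\log(1/Z)}\ge1$, $\eta=K_1\epsilon/6$ and $w=|r|/\Lambda$. On $\Omega$ we have $|t|\le\eta/\Lambda$. The identity $\Phi-\Phi_m=r\cdot t-|t|^2/2$ then gives $|\Phi-\Phi_m|/2\le\eta(w/2+1/4)$. Because $\eta\le1$, convexity of the exponential yields

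$$g^2\le\eta^2e^{w+1/2}\le\eta^2e^{1+w^2/2}\quad\text{on }\Omega .$$

By Jensen's inequality, $\int e^{w^2/2}d\pi=\int e^{\Phi/\Lambda^2}d\pi\le Z^{-1/\Lambda^2}\le e$. Hence $\|g1_\Omega\|_\pi\le e\eta\le K_1\epsilon/2$. ∎

**Proposition 6.** *Let Assumption 2 hold, let $E\subset\mathbb X$ be measurable, and let $q>2$. Suppose that a function $p$ satisfies*

$$\sup_{\mathbb X}|g-p|\le R,\qquad \|p\|_{L^q(\pi_0)}\le H\|p\|_{L^2(\pi_0)},\qquad WH\,\pi(E^c)^{1/2-1/q}\le\tfrac12 .$$

*Then $\|g\|_\pi\le2\|g1_E\|_\pi+3R$.*

*Proof.* Hölder's inequality and (2) give

$$\|p1_{E^c}\|_\pi\le\pi(E^c)^{1/2-1/q}\,W^{1/q+1/2}H\,\|p\|_\pi\le\tfrac12\|p\|_\pi .$$

Therefore $\|g\|_\pi\le\|g1_E\|_\pi+R+\frac12(\|g\|_\pi+R)$, and the claim follows. ∎

### 3.2. Polynomial approximation

The next proposition is the classical summation of a Taylor series by conformal mapping.

**Proposition 7.** *Let $\mathcal K\subset\mathcal B$ be a convex set that contains $0$ and lies in the closed ball of radius $T$. There are $\theta\in(0,1)$ and numbers $c_{N,l}$, determined by $\delta$ and $T$, with the following property. Let $f:\mathcal K_\delta\to\mathbb C$ be holomorphic with $|f|\le1$, and let $f_l$ be its homogeneous Taylor terms at $0$. Then $P_N=\sum_{l\le N}c_{N,l}f_l$ satisfies*

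$$|P_N|\le\frac1{1-\theta},\qquad|f-P_N|\le\frac{\theta^{N+1}}{1-\theta}\qquad\text{on }\mathcal K_{\delta/2}.$$

*Proof.* Let $U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\delta/(2T+\delta)\}$. By convexity, $zb\in\mathcal K_\delta$ whenever $z\in U$ and $b\in\mathcal K_{\delta/2}$. Let $\varphi$ map the unit disc conformally onto $U$ with $\varphi(0)=0$. After a rotation of the disc, $\theta=\varphi^{-1}(1)$ lies in $(0,1)$.

Expand $f(\varphi(w)b)=\sum_ih_i(b)w^i$. Cauchy's estimate gives $|h_i(b)|\le1$. Since $\varphi(0)=0$, each $h_i$ is a combination of $f_0,\dots,f_i$ with coefficients depending only on $\varphi$. Take $P_N=\sum_{i\le N}\theta^ih_i$. ∎

We also use three published inequalities. In each, $p$ is a real polynomial of total degree at most $n$ on $\mathbb R^d$.

*Brudnyi–Ganzburg* [14]. Let $Q$ be a convex body and let $E\subset Q$ be measurable, with $\operatorname{vol}(Q\setminus E)\le y^{2d}\operatorname{vol}(Q)$ and $0<y<1$. With $T_n$ the Chebyshev polynomial,

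$$\sup_Q|p|\le T_n\Big(\frac{1+y^2}{1-y^2}\Big)\sup_E|p|\le\Big(\frac{1+y}{1-y}\Big)^n\sup_E|p|. \tag{3}$$

*Carbery–Wright* [15]. There is an absolute constant $D\ge2$ such that, for every log-concave probability measure $\nu$,

$$\|p\|_{L^4(\nu)}\le D^n\|p\|_{L^2(\nu)}. \tag{4}$$

*Janson–Beckner* [16, 17]. For the uniform probability measure $\nu$ on $[-1,1]^d$ and $q\ge2$,

$$\|p\|_{L^q(\nu)}\le(q-1)^{n/2}\|p\|_{L^2(\nu)}. \tag{5}$$

To be precise, [16, 17] show that multiplying spherical harmonics of degree $i$ by $(q-1)^{-i/2}$ is a contraction from $L^2(S^2)$ to $L^q(S^2)$. For zonal functions this is the same statement about Legendre expansions on $[-1,1]$. It tensorizes by Minkowski's inequality, and orthogonality then gives (5).

Inequalities (4) and (5) do not involve $d$ and survive uniform limits. They therefore apply to continuous polynomials in $a(x)$ when $N_p=\infty$. In that case we call a prior log-concave if its finite-dimensional marginals are.

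### 3.3. The main bound

**Theorem 8.** *For every $\epsilon>0$,*

$$d_{\rm Hell}(\pi,\pi_m)\le K_1\epsilon+K_2\,\mu^s \tag{6}$$

*in each of the following cases, where the last term is zero if $\mu=0$.*

*(a) Assumption 2 holds, $s=1/2$ and $K_2=e^{M^2/4}$.*

*(b) Assumption 2 holds, $\pi_0$ is uniform on $[-1,1]^{N_p}$ with $N_p<\infty$, and $r,r_m$ are $M$-Lipschitz. Here $s=1/2+1/N_p$, and $K_2$ depends only on $M$ and $N_p$.*

*(c) Assumption 3 holds and $\pi_0$ is log-concave. Here $s\ge1$ is arbitrary, and $K_2$ depends only on $s,M,\delta,(\psi_j)$ and $\pi_0$.*

*(d) Assumption 3 holds, $\pi_0$ is uniform, and $\tau_k\le T(k+1)^{-\beta}$ for all $k\ge0$ and some $\beta>0$. Here $s=\gamma\log\log(3/\mu)$ for any $0<\gamma<\beta/2$, and $K_2$ depends only on $\gamma,\beta,T,M$ and $\delta$.*

*(e) Assumption 3 holds, $\pi_0$ is uniform, and $N_p<\infty$. Here $s=c\,\mu^{-1/(2N_p)}$, where $c>0$ and $K_2$ depend only on $M,\delta,\tau_0$ and $N_p$.*

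*In cases (c) and (d), moreover, every measurable set $E$ satisfies*

$$d_{\rm Hell}(\pi,\pi_m)\le2\|g1_E\|_\pi+K_2\,\mu^s,\qquad\text{with }\mu=\pi(E^c). \tag{7}$$

*Proof.* Since $d_{\rm Hell}\le1$, we may assume $K_1\epsilon\le1$. Proposition 5 then settles the case $\mu=0$ and shows that (7) implies (6). In (b)–(e) we may also assume that $\mu$ is below a threshold depending on the stated quantities, since enlarging $K_2$ covers the other values. Write $L=\log(1/\mu)$.

Two observations will be used. First, $|\Phi-\Phi_m|\le M|t|$, so

$$\sup_\Omega|g|\le MWK_1\epsilon. \tag{8}$$

Second, under Assumption 3 we have $g=\mathcal G\circ a$, where $\mathcal G=\exp\big((G^TG-G_m^TG_m)/4\big)-1$ is holomorphic on $\mathcal K_\delta$ and $|\mathcal G|\le W$. Let $P_N$ be the polynomials that Proposition 7 associates with $\mathcal G$, and put $W'=W/(1-\theta)$.

*Case (a).* Combine Proposition 5 with $|g|\le e^{M^2/4}$.

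*Case (b).* An $\ell^\infty$ ball of radius $h\le2$ centered in $\mathbb X$ has prior measure at least $(h/2)^{N_p}$, while $\pi_0(\Omega_\perp)\le W\mu$. Every point is thus within distance $2(W\mu)^{1/N_p}$ of $\Omega$. The function $g$ is Lipschitz with a constant depending on $M$ and $N_p$, so (8) gives

$$\|g1_{\Omega_\perp}\|_\pi\le\sqrt\mu\,\big(MWK_1\epsilon+K_2\mu^{1/N_p}\big).$$

For small $\mu$ the first term is at most $K_1\epsilon/2$, and Proposition 5 gives (6).

*Case (c).* Put $h=\delta D^{-8s}$. By uniform convergence of $a$, we can partition $\mathbb X$ into finitely many boxes $Q$, each constraining finitely many coordinates, with $\operatorname{diam}a(Q)\le h$. Let $v$ be the smallest nonzero value of $\pi_0(Q)$, and let $n=\lfloor L/(8\log D)\rfloor$.

On each $Q$, take the Taylor polynomial of $\mathcal G$ of degree $n$ at a point of $a(Q)$, and let $p(x)$ be its real part at $a(x)$. Cauchy's estimates give

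$$\sup_{\mathbb X}|g-p|\le2W(h/\delta)^{n+1}\le2W\mu^s .$$

The prior conditioned on a box of positive measure is log-concave. Summing (4) over these boxes,

$$\int p^4d\pi_0\le\sum_Q\frac{D^{4n}}{\pi_0(Q)}\Big(\int_Qp^2d\pi_0\Big)^2\le\frac{D^{4n}}{v}\Big(\int p^2d\pi_0\Big)^2 .$$

We may therefore take $q=4$ and $H=v^{-1/4}\mu^{-1/8}$ in Proposition 6. Its last condition holds for small $\mu$, and (7) follows.

*Case (d).* Fix $\eta>0$ with $\gamma<\beta/(2+2\eta)$, and set

$$q=2+\eta,\qquad n=\Big\lfloor\frac L{2+2\eta}\Big\rfloor,\qquad k=\Big\lfloor\frac L{(\log L)^2}\Big\rfloor,\qquad N=\lceil L^2\rceil .$$

Split $x=(x',x'')$ into the coordinates $j\le k$ and $j>k$; the second group may be empty. Split $a=a'+a''$ accordingly. Put $\rho=2T(k+1)^{-\beta}/\delta$, which is at most $1/2$ for large $L$.

For $|z|<1/\rho$ we have $a'+za''\in\mathcal K_{\delta/2}$. Hence the coefficient of $z^i$ in $P_N(a'+za'')$ has modulus at most $W'\rho^i$. Let $p(x)$ be the real part of the sum of these coefficients over $i\le n$. Then $p$ has degree at most $N$ in $x'$ and at most $n$ in $x''$, and

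$$\sup_{\mathbb X}|g-p|\le R:=W'\big(\theta^{N+1}+2\rho^{n+1}\big)=\exp\Big(-\frac{\beta+o(1)}{2+2\eta}\,L\log L\Big).$$

In particular $R\le\mu^s$ for large $L$.

The orthonormal Legendre polynomial of degree $i$ is bounded by $\sqrt{2i+1}$. Expanding in $x'$ and using the Cauchy–Schwarz inequality gives

$$p(x',x'')^2\le(N+1)^{2k}\int p(y,x'')^2\,dy ,$$

where $dy$ is the uniform probability measure. Apply (5) in $x''$, and then integrate the last display over $x''$. For every $x'$ this yields

$$\|p(x',\cdot)\|_{L^q}\le(1+\eta)^{n/2}\|p(x',\cdot)\|_{L^2}\le(1+\eta)^{n/2}(N+1)^k\|p\|_{L^2(\pi_0)} .$$

So we may take $H=e^{\eta n/2}(N+1)^k$. Since $k\log(N+1)=o(L)$,

$$\log\big(WH\mu^{1/2-1/q}\big)\le-\frac{\eta L}2\Big(\frac1{2+\eta}-\frac1{2+2\eta}\Big)+o(L)\longrightarrow-\infty .$$

Proposition 6 now gives (7). None of these estimates involves $N_p$.

*Case (e).* Let $y=(W\mu)^{1/(2N_p)}\le1/2$ and $N=\lfloor L/(16y)\rfloor$. The polynomial $p=\operatorname{Re}P_N\circ a$ is within $R=W'\theta^{N+1}$ of $g$. In (3), with $Q=\mathbb X$ and $E=\Omega$, the factor is at most $e^{4yN}\le\mu^{-1/4}$. Together with (8), this gives

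$$\|g1_{\Omega_\perp}\|_\pi\le\sqrt\mu\,\sup_{\mathbb X}|g|\le\mu^{1/4}MWK_1\epsilon+2R .$$

For small $\mu$ the first term is at most $K_1\epsilon/2$. Finally, $R\le W'\mu^{\log(1/\theta)/(16y)}$, which has the required form. ∎

Apart from its constants, case (a) is what the argument of [1] proves. In the other cases we used only that $\pi$ has a density bounded above and below with respect to the uniform or log-concave measure. The theorem therefore extends to priors with such a density, for instance truncated log-normal priors in finite dimension.

Since $2|g|\le e^{M^2/4}|\Phi-\Phi_m|$, the choice $E=\mathbb X$ in (7) is a posterior-weighted $L^2$ bound of the type in [7, Theorem 1]. Inequality (7) shows that, for holomorphic models, an arbitrary set can be deleted from that norm at a cost smaller than every power of its measure.

## 4. Sharpness of the exponents

All examples in this section have $N_d=1$, $\Sigma_e=1$ and $\mathbf d=1$. The following lemma reduces them to variance computations.

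**Lemma 9.** *Suppose that one of $F,F_m$ is zero and the other equals $f$, where $|f|\le1/2$. Then*

$$d_{\rm Hell}\ge\tfrac1{10}\operatorname{Var}_{\pi_0}(f)^{1/2},\qquad\pi\le3\pi_0,\qquad|g|\le|f| .$$

*Proof.* Let $h=\exp(f/2-f^2/4)$, so that $e^{-5/16}\le h\le e^{3/16}$. One posterior is $\pi_0$, the other is proportional to $h^2\pi_0$, and $g=h^{\pm1}-1$. This gives the last two claims. Also $dh/df\ge e^{-5/16}/4$. With $\rho=1-d_{\rm Hell}^2$,

$$d_{\rm Hell}^2\ge\frac{1-\rho^2}2=\frac{\operatorname{Var}_{\pi_0}(h)}{2\int h^2d\pi_0}\ge\frac{\operatorname{Var}_{\pi_0}(f)}{32e}. \qquad ∎$$

We say that (6) or (7) *fails* in a class if it is violated there whatever constants multiply its two terms. The parameters $M,\delta,(\psi_j)$ and the prior are held fixed.

**Theorem 10.**

*(i) In case (b), inequality (6) fails for $s>1/2+1/N_p$, even with $F$ fixed. If $N_p\ge3$, then (1) fails, and $\mu\le\epsilon$ does not imply $d_{\rm Hell}=O(\epsilon)$.*

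*(ii) For the standard Gaussian prior on $\mathbb R$, inequality (6) fails for $s>1/2$, even among models that are uniformly bounded and holomorphic on a fixed strip.*

*(iii) In case (e), inequality (6) fails for $s=C\mu^{-1/(2N_p)}$ if $C=C(N_p)$ is large enough.*

*(iv) In case (d) with $N_p=\infty$, inequality (6) fails for $\gamma>7\beta$, and inequality (7) fails for $\gamma>\beta/2$.*

*The examples in (ii)–(iv) are Galerkin models of uniformly coercive linear systems.*

*Proof.* *Part (i).* Take $F=0$ and $F_m=(h-|x|_\infty)_+$ with $h\to0$. For every $\epsilon$ we have $\mu\le h^{N_p}$, while Lemma 9 gives $d_{\rm Hell}\ge ch^{1+N_p/2}$. Choose $\epsilon=h^{sN_p}$. Both terms of (6) are then $o(d_{\rm Hell})$. If $N_p\ge3$ we may take $s=1$, and then $\mu\le\epsilon$.

*A family of Galerkin models.* Consider the system $(I-S)u=e_0$ with output $F=c^Tu$. Here $e_0$ is a unit vector, $c\perp e_0$, $|c|\le1$, and the parameter-dependent matrix $S$ has norm at most $1/4$. With $V=\operatorname{span}\{e_0\}$,

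$$F_m=0,\qquad F=\sum_{i\ge1}c^TS^ie_0,\qquad|F|\le1/3 .$$

In (iii) and (iv), $S$ will be linear in $b=a(x)$ with $\|S(b)\|\le\|b\|/(4\tau_0)$. Then $V$ is spanned by the snapshot at $x=0$, and Assumption 3 holds with $\delta=\tau_0$ and $M=2$. Let $\mathsf J$ denote the nilpotent shift $e_i\mapsto e_{i+1}$ on $\operatorname{span}\{e_0,\dots,e_n\}$.

*Part (ii).* Let $R\to\infty$ and $n=\lceil R^{3/2}\rceil$. Take $S=\frac14(1+e^{R-x})^{-1}\mathsf J$ and $c=e_n$. Then $F=4^{-n}(1+e^{R-x})^{-n}$, which is holomorphic and bounded by $1$ for $|\operatorname{Im}x|<\pi/2$.

Put $\epsilon=\exp(-R^{9/4})$. We have $F\le\epsilon$ for $x\le R-R^{3/4}$, and $F\ge8^{-n}$ for $x\ge R$. Gaussian tail estimates and Lemma 9 give

$$\mu\le e^{-(1/2+o(1))R^2},\qquad d_{\rm Hell}\ge e^{-(1/4+o(1))R^2}.$$

Thus $\epsilon+\mu^s=o(d_{\rm Hell})$ when $s>1/2$.

*Part (iii).* Write $d=N_p$ and $\bar x=d^{-1}\sum_jx_j$. Let the $\psi_j$ be the unit vectors of $\ell^1_d$, and take $S=\bar x\,\mathsf J/4$. For small $w>0$, let $n$ be the least odd integer with $(1+\sqrt w)^n\ge w^{-d}$, so that $n=O(w^{-1/2}\log(1/w))$.

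The polynomial $T_n$ has no constant term, and its coefficients have absolute sum at most $3^n$. Hence some $c$ with $|c|\le1$ gives

$$F=\epsilon\,T_n\big(\bar x/(1-w)\big),\qquad\epsilon=24^{-n}.$$

For small $w$, the set $\{|\bar x|>1-w\}$ consists of two corner simplices and has prior measure $c_dw^d$. It contains $\Omega_\perp$, so $\mu\le3c_dw^d$.

Where $|\bar x|>1-w/2$, we have

$$|F|\ge\epsilon\,T_n(1+w/2)\ge\tfrac12\epsilon(1+\sqrt w)^n\ge\tfrac12\epsilon w^{-d}.$$

As $F$ is odd, Lemma 9 shows that $d_{\rm Hell}/\epsilon$ is at least a constant times $w^{-d/2}$, which tends to infinity. For large $C$, the bounds on $n$ and $\mu$ give $\mu^{C\mu^{-1/(2d)}}\le\epsilon$. So (6) fails.

*Part (iv).* Let $\mathcal B=\ell^1$ and let $\psi_j$ be $j^{-1-\beta}$ times the $j$th unit vector. Then $\tau_k\le(1+1/\beta)(k+1)^{-\beta}$. Give the state space an orthonormal basis $e_I$ indexed by $I\subset\{1,\dots,J\}$, with $e_0=e_\emptyset$. Define $\mathsf J_je_I=e_{I\cup\{j\}}$ if $j\notin I$, and $\mathsf J_je_I=0$ otherwise. Take

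$$S(b)=\frac1{4\tau_0}\sum_{j\le J}(j/J)^{1+\beta}\,b_j\,\mathsf J_j .$$

Put $\xi_j=\sqrt3\,x_j$. The monomials $\xi^I=\prod_{j\in I}\xi_j$ are orthonormal in $L^2(\pi_0)$, and

$$F=\sum_{I\ne\emptyset}c_I\,\lambda_{|I|}\,\xi^I,\qquad\lambda_i=i!\,\big(4\sqrt3\,\tau_0J^{1+\beta}\big)^{-i}.$$

The $\lambda_i$ decrease for $i\le J$. Let $p$ be any multilinear polynomial in $\xi_1,\dots,\xi_J$ with degree at most $n\le J$, mean zero and $L^2(\pi_0)$ norm one. Then $F=\lambda_np$ for some $c$ with $|c|\le1$. If $J=O(n)$, Lemma 9 and Stirling's formula give

$$d_{\rm Hell}\ge\lambda_n/10,\qquad\log\lambda_n=-\beta n\log n+O(n). \tag{9}$$

For (6), take $J=n$, $p=\xi_1\cdots\xi_n$ and $\epsilon=\lambda_n/n$. Markov's inequality gives $\mu\le3n(\sqrt3/2)^n\le e^{-n/7}$ for large $n$. If $\gamma>7\beta$, both terms of (6) are $o(\lambda_n)$, in conflict with (9).

For (7), let $\gamma>\beta/2$, and fix $\zeta\in(0,1)$ with $2\gamma(1-\zeta^2)^2>\beta$. Let $J\to\infty$ and $n=\lceil\zeta^2J\rceil$, and define

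$$f=\prod_{j\le J}\frac{1+\zeta\xi_j}{\sqrt{1+\zeta^2}},\qquad E=\Big\{\sum_{j\le J}\xi_j<2\zeta(1-\zeta^2)J\Big\}.$$

The squared norms of the homogeneous parts of $f$ are the binomial probabilities with parameters $J$ and $\zeta^2/(1+\zeta^2)$. Let $p$ be the normalized sum of the parts of degrees $1,\dots,n$. The law of large numbers gives $\|f-p\|_{L^2(\pi_0)}\to0$.

Under the probability measure $f^2\pi_0$, the variables $\xi_1,\dots,\xi_J$ are independent with mean $2\zeta/(1+\zeta^2)>2\zeta(1-\zeta^2)$. Hence $\int_Ef^2d\pi_0\to0$, and Lemma 9 gives $\|g1_E\|_\pi=o(\lambda_n)$.

Finally, $\int e^{u\xi_j}d\pi_0=\sinh(\sqrt3u)/(\sqrt3u)\le e^{u^2/2}$. Chernoff's bound then yields $\pi(E^c)\le3\exp(-2\zeta^2(1-\zeta^2)^2J)$. By the choice of $\zeta$, the last term of (7) is also $o(\lambda_n)$, again in conflict with (9). ∎

## 5. Extension to concentrated posteriors

The constant $K_2$ in Theorem 8 deteriorates as the noise decreases, as do the constants in [1]. This section removes that dependence for identifiable problems. The prior is restricted only near the true parameter, so Gaussian and log-normal priors are allowed.

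**Assumption 11.** $\mathbb X\subset\mathbb R^{N_p}$ with $N_p<\infty$, and $\Sigma_e=\sigma^2I$. There are a point $x^\dagger$ and constants $0<\delta\le1\le B$ such that:

1. $|F(x^\dagger)-\mathbf d|\le B\sigma$;
2. the ball $|x-x^\dagger|<\delta$ lies in $\mathbb X$, and on it $\pi_0$ has a density between $1/B$ and $B$;
3. $F$ and $F_m$ extend holomorphically to the corresponding complex ball, with norm at most $B$;
4. $|F(x)-F(x^\dagger)|\ge\min(1,|x-x^\dagger|)/B$ on $\mathbb X$.

**Theorem 12.** *There is an integer $n_0=n_0(\delta,B,N_p,N_d)$ with the following property. Let Assumption 11 hold, let $\mu\le1/2$, and suppose that either*

*(a) $F_m$ also satisfies condition 4; or*

*(b) $\mathbb X$ is convex with diameter at most $B$, condition 3 holds on the complex $\delta$-neighborhood of $\mathbb X$, and $\epsilon\le\sigma^{n_0}$.*

*Then, for every integer $n\ge1$,*

$$d_{\rm Hell}(\pi,\pi_m)\le K(\epsilon+\sigma^n),$$

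*where $K$ depends only on $n,\delta,B,N_p$ and $N_d$.*

*Proof.* Constants $c,C>0$ depend only on the quantities just listed. We may assume that $\epsilon\le1$ and that $\sigma$ is small. Translate so that $x^\dagger=0$, and put

$$w=x/\sigma,\qquad U=\{|x|\le\delta/2\},\qquad\eta=\epsilon+\sigma^n .$$

Conditions 1 and 3 give $|r|\le C(1+|w|)$ on $U$, so $Z\ge c\sigma^{N_p}$ by condition 2. Conditions 1 and 4 give

$$e^{-\Phi}\le Ce^{-c|w|^2}\ \text{ on }U,\qquad e^{-\Phi}\le Ce^{-c/\sigma^2}\ \text{ off }U. \tag{10}$$

Thus there is a constant $\rho\ge1$ such that, for small $\sigma$, the ball $Q=\{|w|\le\rho\}$ lies in $U$ and has $\pi(Q)\ge3/4$. Then $\pi(Q\cap\Omega)\ge1/4$. The density of $\pi$ on $Q$ is at most $C\sigma^{-N_p}$, so $\operatorname{vol}(Q\cap\Omega)\ge c\operatorname{vol}(Q)$.

Let $p$ be the Taylor polynomial of degree $n$ of $t=(F-F_m)/\sigma$ at $0$. On $U$ we have $|t-p|\le C\sigma^n|w|^{n+1}$, and hence $|p|\le C\eta$ on $Q\cap\Omega$. Applying (3) to each component extends this bound to $Q$. By equivalence of norms, the coefficients of $p$ as a polynomial in $w$ are at most $C\eta$. Writing $f_l$ for the homogeneous Taylor terms of $F-F_m$, we obtain

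$$|t|\le C\eta(1+|w|)^{n+1}\ \text{ on }U,\qquad|f_l(z)|\le C\eta\,\sigma^{1-l}|z|^l\quad(l\le n,\ z\in\mathbb C^{N_p}). \tag{11}$$

*Case (a).* By (11), $|r_m(0)|\le C$. Hence (10) also holds for $\Phi_m$. On $U$ we have $|\Phi-\Phi_m|\le|t|(|r|+|t|)\le C\eta(1+|w|)^{2n+2}$. Therefore

$$\|g\|_\pi^2=\frac1Z\int\big(e^{-\Phi_m/2}-e^{-\Phi/2}\big)^2d\pi_0\le C\eta^2\int(1+|w|)^{4n+4}e^{-c|w|^2}dw+C\sigma^{-N_p}e^{-c/\sigma^2}.$$

The right side is at most $C\eta^2$, and Proposition 5 finishes this case.

*Case (b).* Use (11) with $n_0$ in place of $n$, so that $\eta\le2\sigma^{n_0}$. On the complex $\delta/2$-neighborhood of $\mathbb X$ we then have $|f_l|\le C(n_0)\sigma$ for $l\le n_0$. Proposition 7, applied to each component with $\mathcal K=\mathbb X$, gives

$$|F-F_m|\le C_0\theta^{n_0}+C(n_0)\,\sigma$$

on that neighborhood, where $C_0$ and $\theta$ do not depend on $n_0$. Choose $n_0$ large and then $\sigma$ small. By Cauchy's estimate, $F-F_m$ is then Lipschitz on $\mathbb X$ with constant $1/(2B^2)$. Since $|x|\le B\min(1,|x|)$ on $\mathbb X$, the model $F_m$ satisfies condition 4 with $2B$ in place of $B$. Case (a) now applies. ∎

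Some hypothesis such as (a) or (b) is necessary. Take the uniform prior on $[-1,1]$, with $\mathbf d=0$, $F=x$, $F_m=x-x^{k+1}$ and $\epsilon=\sigma^k$ for a fixed $k\ge1$. Then $\mu\le1/2$, but $\pi_m$ keeps a fixed share of its mass near $x=1$ as $\sigma\to0$.

## 6. Consequences for the finite adaptation criterion

In [1], enrichment stops when violations of the threshold are on average of order $1/\epsilon$ steps apart. A standard union bound turns a rule of this kind into a guarantee on $\mu$.

**Proposition 13.** *Let $\alpha,\mu_*\in(0,1)$ and $\lambda\in(0,1]$. Suppose that each test point, conditionally on the past, has law at least $\lambda\pi$. For $m=1,2,\dots$, build $F_m$ from the past and test it on new points. Pass to $F_{m+1}$ at the first infeasible point, and accept $F_m$ after*

$$N_m=\Big\lceil\frac{\log(m(m+1)/\alpha)}{\lambda\mu_*}\Big\rceil$$

*consecutive feasible points. Then the probability of accepting a model with $\mu>\mu_*$ is at most $\alpha$.*

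*Proof.* Given the past, such a model is accepted at stage $m$ with probability at most $(1-\lambda\mu_*)^{N_m}\le\alpha/(m(m+1))$. Sum over $m$. ∎

Independent posterior draws have $\lambda=1$. For a Markov chain, the hypothesis is a minorization condition on the thinned chain.

To certify $d_{\rm Hell}=O(\epsilon)$ from a remainder $\sqrt\mu$, the factor $1/\mu_*$ must have order $\epsilon^{-2}$. Theorem 8 reduces it to $\epsilon^{-o(1)}$ in case (c). In cases (d) and (e) it becomes, respectively,

$$\exp\Big(O\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{2N_p}\Big).$$

Under the hypotheses of Theorem 12, $1/\mu_*=2$ suffices whenever $\epsilon\ge\sigma^n$ for a fixed $n$.

## 7. Conclusion

The effect of the infeasible set on the posterior is governed by the regularity of the reduced-order model. Lipschitz continuity does not yield the linear bound (1) beyond two parameters. Holomorphy, which Galerkin projection preserves for coercive problems, yields a remainder below every power of $\mu$, even with infinitely many parameters.

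The results have three limitations. The constant $K_2$ in Theorem 8 can be very large, so that theorem describes rates and not practical tolerances. The improved exponents do not extend to Gaussian priors at fixed noise, by Theorem 10(ii). Finally, the critical value of $\gamma$ is exactly $\beta/2$ for the trimmed mean-square bound (7), but for the threshold bound (6) we have only located it between $\beta/2$ and $7\beta$.
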